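# On the number of trees needed by the isolation forest anomaly detection method

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pelletier (2024) proved that, on the real line, an isolation forest with infinitely many trees detects the support of the training distribution. We treat forests with a fixed number $N$ of trees, in any dimension $d$, without smoothness assumptions. Inside the support, the average heights of the $n$ observations, divided by $\log n$, fill the interval between the two roots of $c\log(c/2)-c+2=1/N$. They converge uniformly to 2 if and only if $N\to\infty$, however slowly. Yet a bounded number of trees is enough to detect the support. On the line, four trees always succeed, and three fail on an interval. On a cube of dimension $d\ge2$, $4d^2$ trees fail and $(4+o(1))d^2$ trees succeed. Whatever the shape of the support, $O(d^2\log d)$ trees succeed.

*Keywords*: Anomaly detection, Isolation forest, Support estimation, Large deviations, Random trees.

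## 1 Introduction

The isolation forest of Liu et al. (2008, 2012) separates the points of a sample by random axis-parallel cuts. It repeats this $N$ times and flags a point as abnormal when its average height in the $N$ trees is small.

Most of what is known about the method concerns $d=1$ and $N=\infty$. The expected height then has a closed form (Morales et al., 2022; Pelletier, 2024; Zheng et al., 2025). Pelletier (2024, Theorems 7 and 8, Corollary 9) deduced from it that, for a $C^1$ density with sub-exponential tails, the expected height divided by $\log n$ tends to 2 locally uniformly inside the support, and to 1 at its endpoints. He obtained a similar result for full grids in $\mathbb R^d$ and conjectured one for multivariate random samples. Jain et al. (2026) computed the constant term of the mean height and the variance under subsampling, again for $d=1$ and at fixed points.

For finite $N$, Morales et al. (2022), Pelletier (2024) and Zheng et al. (2025) bound the Monte Carlo error at a given point. Support detection requires every point to be classified correctly by the same forest. It is therefore governed by the rare points at which all the trees err in the same direction.

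We analyze these points in any dimension. Theorem 3 gives the exact exponent of the number of observations at each average height, and hence the limits of the extreme heights. Theorem 4 shows that Pelletier's uniform limit holds precisely when $N\to\infty$. Our main result, Theorem 5, finds the critical number of trees for support detection. It is exactly 4 on the line, and asymptotic to $4d^2$ on a cube. For arbitrary supports we determine its worst-case value up to a factor $\log d$.

For $N=1$, the constants in Theorem 3 are those of the height, saturation level and profile of a random binary search tree (Devroye, 1986, 1987; Chauvin et al., 2001). Corsini et al. (2024) proved that the height constant is universal in another model with a non-uniform density. We also borrow several ideas from branching processes. The second moment method restricted to regular paths goes back to Bramson (1978), and we leave the first levels untilted as in Kistler (2015). The addition of the exponents of independent trees is analogous to the intersection results of Hawkes (1981). Applying the union bound to subfamilies is the principle behind the model of Derrida (1985).

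Section 2 fixes the notation. Section 3 states two estimates on the height function, and Section 4 the results on finite forests. Section 5 discusses their scope. The proofs are in Section 6, and auxiliary lemmas are in the Appendix.

## 2 Isolation forest

Boxes and cubes are axis-parallel, $|\cdot|$ is length or volume, and distances are taken in the supremum norm. We write $L=\log n$.

Let $X_1,X_2,\dots$ be independent with density $f$ on $\mathbb R^d$, and let $\mathcal D_n=\{X_1,\dots,X_n\}$. Denote by $\mathcal S$ the support of $f$, and by $\mathcal O$ the open set of points near which $f$ is bounded away from 0. If $f$ is continuous and positive on the interior of $\mathcal S$, then $\mathcal O$ is that interior. We always assume that $f$ is *admissible*: it is bounded, it has finite moments of all orders, and $\mathcal O\ne\emptyset$. A *cube density* is a bounded density that vanishes outside $W=[0,1]^d$ and is bounded away from 0 on $W$.

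An isolation tree $\mathcal T$ is grown from a root with cell $\mathbb R^d$. A node whose cell holds one observation is a leaf. At any other node, let $B=\prod_jB_j$ be the bounding box of the observations in the cell. Draw $j$ uniformly in $\{1,\dots,d\}$, draw $t$ uniformly in $B_j$, and divide the cell according to whether $x_j\le t$. Fresh randomness is used at each node. The *path* of $x\in\mathbb R^d$ consists of the nodes whose cells contain $x$, and the *height* $h_{\mathcal T}(x)$ is the depth of its leaf.

Let $\mathbb P_n$ and $\mathbb E_n$ be the conditional probability and expectation given the sample. For trees $\mathcal T_1,\dots,\mathcal T_N$ grown independently from $\mathcal D_n$, set
$$\bar h_N(x)=\frac1{NL}\sum_{\ell=1}^Nh_{\mathcal T_\ell}(x),\qquad \bar h_\infty(x)=\frac1L\,\mathbb E_n h_{\mathcal T}(x).$$
The anomaly score is a decreasing function of $\bar h_N$.

All results hold for almost every sequence $(X_i)$, as $n\to\infty$. The dimension is fixed, and so is $N$ unless stated otherwise. We write *w.h.p.* for "with $\mathbb P_n$-probability tending to 1".

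## 3 Deviations of the heights

For $c\ge0$ define
$$I(c)=c\log\frac c2-c+2,\qquad J(c)=\lambda\,\frac{(c-\gamma)_+^2}{2c},\qquad\text{where}\quad \gamma=\frac{2d}{d+1},\quad\lambda=\frac{(d+1)^2}{d(d+4)},$$
with $I(0)=2$ and $J(0)=0$. The function $I$ is convex and vanishes only at 2. Also $3/4\le\lambda\le1$.

**Proposition 1.** *Let $K\subset\mathcal O$ be compact and let $\delta>0$. The following bounds hold uniformly over bounded sets of $c\geq 0$ and over the indicated points $x$.*

*(i) $\mathbb P_n(h_{\mathcal T}(x)\le cL)\le n^{-I(c\wedge2)+o(1)}$ for $x\in K$.*

*(ii) $\mathbb P_n(h_{\mathcal T}(x)\ge cL)\le n^{-I(c\vee2)+o(1)}$ for $x\in\mathbb R^d$.*

*(iii) $\mathbb P_n(h_{\mathcal T}(x)\ge cL)\le n^{-J(c)+o(1)}$ for $x$ at distance at least $\delta$ from $\mathcal D_n$.*

The next result produces points at which all the trees deviate together, either inside the support ($p=d$) or on a face of dimension $p<d$.

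**Proposition 2.** *Let $0\le p\le d$. Suppose that $f$ is bounded away from 0 on $W$ and vanishes outside $\mathbb R^p\times[0,\infty)^{d-p}$. Put $F=[\frac13,\frac23]^p\times\{0\}^{d-p}$ and $\gamma_p=2d/(2d-p)$.*

*(i) $\sup_{x\in F}\mathbb E_n|h_{\mathcal T}(x)/L-\gamma_p|\to0$.*

*(ii) Let $z>0$ satisfy $NI(2z)<p/d$, and let $\epsilon>0$. W.h.p. some $x\in F$ has $|\bar h_N(x)-z\gamma_p|<\epsilon$. If $p=d$, then w.h.p. at least $n^{1-NI(2z)-\epsilon}$ observations in $F$ have this property.*

Note that $\gamma_d=2$ and $\gamma_{d-1}=\gamma$. The algorithm commutes with translations and dilations, so any cube can play the role of $W$.

## 4 Asymptotic analysis of a finite forest

In this section $K\subset\mathcal O$ is a compact set with nonempty interior. For $t\ge1$, let $c_-(t)<2<c_+(t)$ be the two roots of $I(c)=1/t$.

### 4.1 The heights of the observations

**Theorem 3.** *Let $U\subset[0,\infty)$ be an interval of positive length and put $\beta=1-N\inf_UI$. Let $Z_n(U)$ be the number of observations $X_i\in K$ with $\bar h_N(X_i)\in U$. If $\beta<0$, then $Z_n(U)=0$ w.h.p. If $\beta>0$, then $L^{-1}\log Z_n(U)\to\beta$ in probability. In particular, in probability,*
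$$\min_{X_i\in K}\bar h_N(X_i)\to c_-(N),\qquad\max_{X_i\in K}\bar h_N(X_i)\to c_+(N).$$

These limits depend neither on $f$ nor on $d$.

| $N$ | 1 | 2 | 3 | 4 | 100 |
|---|---|---|---|---|---|
| $c_-(N)$ | 0.373 | 0.765 | 0.963 | 1.087 | 1.803 |
| $c_+(N)$ | 4.311 | 3.573 | 3.261 | 3.080 | 2.203 |

### 4.2 Uniform convergence

**Theorem 4.** *For $N\ge d$ and $\epsilon>0$, w.h.p.*
$$c_-(N/d)-\epsilon\le\bar h_N(x)\le c_+(N/d)+\epsilon\quad\text{for all }x\in K.$$
*Moreover, for any sequence $N_n\in\{1,2,\dots,\infty\}$,*
$$\mathbb E_n\sup_{x\in K}|\bar h_{N_n}(x)-2|\to0\quad\text{if and only if}\quad N_n\to\infty.$$

For $d=1$ the first assertion is sharp, by Theorem 3. For $d=1$ and $N_n=\infty$, the second assertion and Proposition 2(i) give the two limits in Corollary 9 of Pelletier (2024), without continuity of $f$.

### 4.3 The number of trees needed to detect the support

We say that $N$ trees *detect the support at threshold $\tau$* if, for every compact $K\subset\mathcal O$ and every $\delta>0$, w.h.p.
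$$\sup_{x:\ \mathrm{dist}(x,\mathcal S)\ge\delta}\bar h_N(x)<\tau<\inf_{x\in K}\bar h_N(x).$$
For a cube density, we say that $N$ trees *fail* if, w.h.p., some observation in $[\frac13,\frac23]^d$ has a smaller average height than some point at distance 1 from the cube. Failure rules out every threshold, even one chosen after seeing the forest.

**Theorem 5.** *There is an absolute constant $C$ such that the following holds, with $\tau_d=2-\frac1{d+1}$.*

*(i) Let $d=1$. If $N\ge4$, then $N$ trees detect the support of every admissible density, at any threshold in the nonempty interval $(1,c_-(N))$. If $N\le3$, they fail for every cube density.*

*(ii) Let $d\ge2$ and let $f$ be a cube density. If $N\le4d^2$, then $N$ trees fail. If $N\ge4d^2+Cd^{7/4}$, they detect the support at threshold $\tau_d$.*

*(iii) Let $d\ge2$. If $N\ge Cd^2\log d$, then $N$ trees detect the support of every admissible density at threshold $\tau_d$.*

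If only one given anomaly has to be ranked ahead of the normal observations, we obtain the exact number of trees in every dimension.

**Corollary 6.** *If $NI(\gamma)>1$ and $x\notin\mathcal S$, then w.h.p. $\bar h_N(x)<\min_{X_i\in K}\bar h_N(X_i)$. If $NI(\gamma)<1$, $f$ is a cube density and $x=(\frac12,\dots,\frac12,-1)$, then $n^{1-NI(\gamma)+o_{\mathbb P}(1)}$ observations in $K$ have a smaller average height than $x$.*

The least $N$ with $NI(\gamma)>1$ is $4,8,15,24$ for $d=1,2,3,4$, and it is asymptotic to $d^2$.

## 5 Discussion

**The constant in Theorem 5.** The typical heights inside a cube and in front of one of its facets differ by $2-\gamma\approx2/d$. Exceptional points lower the first and raise the second, each by about $2/\sqrt N$. The gap therefore closes near $N=4d^2$. A direct union bound loses a factor $d$, because the common refinement of $N$ partitions into $n$ boxes can have order $n^d$ cells. Lemma 7 avoids this loss by showing that thin cells are themselves unlikely.

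**Assumptions.** Global boundedness of $f$ is our only hypothesis that Pelletier (2024) does not make. It enters only through Lemma 8(b). When $d=1$, each node on the path of $x$ holds a neighbour of $x$ in the ordered sample. Theorems 3 and 4 then need Lemma 8(b) only for short intervals near $K$, so boundedness near $K$ suffices.

**Open questions.** We have not found the exact critical integer in Theorem 5(ii), and we do not know whether $(4+o(1))d^2$ trees suffice for every support. Our trees are fully grown on the whole sample, so subsampling and height limits are not covered.

## 6 Proofs

We fix a sequence $(X_i)$ that satisfies Lemma 8 and take $n$ large. We write $h=h_{\mathcal T}$. The bounding box of the observations in the node at depth $k$ on the path of $x$ is $B_k=\prod_jB_{k,j}$.

### 6.1 Proof of Proposition 1

The probabilities are monotone in $c$ and the exponents are continuous. It therefore suffices to treat a fixed $c>0$.

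**Upper tails.** Let $a,\eta,\epsilon>0$, take $M$ from Lemma 8(b), and put $k=\lceil cL\rceil-M$. If $h(x)\ge cL$, the node at depth $k$ holds more than $M$ observations, so $|B_k|>n^{-1-\epsilon}$. Markov's inequality and (9) give
$$\mathbb P_n(h(x)\ge cL)\le n^{2a(1+\epsilon)+o(1)}\Big(\frac{1+\eta}{1+a}\Big)^{cL}.$$
For $c>2$, take $a=c/2-1$ and let $\epsilon,\eta\to0$. This proves (ii).

For (iii), use (10) instead of (9). The resulting bound is $n^{c\log\mu(a)+2a+o(1)}$, where
$$-\log\mu(a)=\log(1+a)-\log\Big(1-\frac a{d(1+2a)}\Big)\ge\frac{2a}\gamma-\frac{d+4}{2d}a^2.$$
Since $\sup_{a>0}\{2a(c/\gamma-1)-c\frac{d+4}{2d}a^2\}=J(c)$, this proves (iii).

We have $\sup_xh(x)=\max_ih(X_i)\le n$ and $I(6)>2$. Hence (ii) yields
$$\mathbb P_n\big(\sup_xh(x)>6L\big)=o(1/n).\tag{1}$$
This event can thus be discarded in expectations of heights as well as in probabilities.

**Lower tail.** Cover $K$ by the middle thirds of finitely many cubes on which $f$ is bounded away from 0. After rescaling, we may assume that the cube is $W$.

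For $x\in W$, let $D_k=\prod_jD_{k,j}$ be the closure of the intersection of $W$ with the cell of $x$ at depth $k$. Put
$$\sigma(x)=\min\{k:|D_k|<L^5/n\}.$$
Suppose $|D_k|\ge L^5/n$. Applying Lemma 8(c) to the end slabs of $D_k$ shows that, for each $j$,
$$\text{the node has observations within relative distance }\frac{L^2}{n|D_k|}\le L^{-3}\text{ of both ends of }D_{k,j}.\tag{2}$$
The node is therefore not a leaf, so $\sigma(x)\le h(x)$. Moreover, a cut in coordinate $j$ has density at most $(1+3L^{-3})/|D_{k,j}|$.

The point $x_j$ divides $D_{k,j}$ into two *arms*. If $x_j\in\{0,1\}$, we ignore the arm of length 0. Let $e^{-\xi_{k,j}}$ be the product of the arm lengths in coordinate $j$ at depth $k$, divided by its value at depth 0.

A cut uniform on $D_{k,j}$ selects an arm with probability proportional to its length and multiplies that length by an independent uniform variable. It thus adds a standard exponential variable to $\xi_{k,j}$. A cut outside $D_{k,j}$ changes nothing. By induction, for $b_1,\dots,b_d\in[0,1)$,
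$$\mathbb E_n\Big[e^{\sum_jb_j\xi_{k,j}}\mathbf 1\{k\le\sigma(x)\}\Big]\le\Big(\frac{1+3L^{-3}}d\sum_j\frac1{1-b_j}\Big)^k.\tag{3}$$

If $x\in[\frac14,\frac34]^d$, then $|D_k|^2\ge16^{-d}e^{-\sum_j\xi_{k,j}}$. Hence $\sum_j\xi_{k,j}\ge2L-O(\log L)$ at $k=\sigma(x)$. For $c<2$, apply (3) with $b_j=1-c/2$ and sum over $k\le cL$. This gives
$$\mathbb P_n(\sigma(x)\le cL)\le n^{-(2-c)+o(1)}(2/c)^{cL}=n^{-I(c)+o(1)},\tag{4}$$
which proves (i). ∎

### 6.2 Proof of Proposition 2

We keep the notation of Section 6.1. All estimates are uniform over points of $F$. Fix $z>0$ and a small $\theta\in(0,\frac14)$. With $R_n$ as in Lemma 8, set
$$m=\lceil(L^2\log R_n)^{1/3}\rceil,\qquad k_0=\lfloor\theta\gamma_pL\rfloor,\qquad k_1=k_0+\lfloor(1-2\theta)z\gamma_pL\rfloor,$$
$$u_k=\frac1d\Big(k\wedge k_0+\frac{(k-k_0)_+}z\Big),\qquad\rho_k=e^{-u_k/2+4m}.$$
Then $L^{2/3}\le m=o(L)$, $\log R_n=o(m)$, and $du_{k_1}/\gamma_p=(1-\theta)L+O(1)$.

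**Step 1: the first levels.** Let $\Omega(x)$ be the event that $\sigma(x)>m$, $\sum_j\xi_{m,j}\le2m$ and $B_m\subset D_m$. We show that it holds w.h.p.

By (3) with $b_j=1/2$, the probability that $\sum_j\xi_{k,j}>2m$ for some $k\le m\wedge\sigma(x)$ is $O(2^me^{-m})$. Otherwise $|D_k|\ge e^{-O(m)}$ for all these $k$, which forces $\sigma(x)>m$.

Next apply (9) to one coordinate, with $a=1$ and $\eta=1/(2d)$. Since $\log R_n=o(m)$, w.h.p. $|B_{m,j}|<1/4$ for all $j$. Then $|D_{m,j}|<1/3$ by (2). So $D_m$ meets $\partial W$ only on the faces $\{x_j=0\}$ with $j>p$, beyond which there are no observations. Hence $B_m\subset D_m$.

**Step 2: regular paths.** On $\Omega(x)$, each later cut falls in an arm. Let the cut leading to depth $i$ multiply that arm by $e^{-E_i}$. We call the path *regular up to depth $k$* if it reaches that depth and, for $m\le i\le k$:

- each arm in a coordinate $j\le p$ has log-length within $4m$ of $-u_i/2$;
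- the arm in each coordinate $j>p$ has log-length within $4m$ of $-u_i$;
- $E_i\ge L^{-2}$ if $i>m$.

Let $\Omega_k(x)$ be the event that $\Omega(x)$ holds and the path is regular up to depth $k$.

Consider the following chain $\mathbb Q_z$, started from the arms at depth $m$. Step $i$ selects a uniform coordinate, then one of its arms with probability proportional to length, and multiplies that arm by $e^{-E_i}$. The $E_i$ are independent exponential variables, of rate 1 for $i\le k_0$ and rate $z$ afterwards. The chain $\mathbb Q_1$ describes cuts that are uniform on the sides of the boxes $D_i$. Up to depth $k$, the density of $\mathbb Q_z$ with respect to $\mathbb Q_1$ is
$$Y_k=\prod_{k_0<i\le k}ze^{-(z-1)E_i}.$$

With $\mathbb Q_z$-probability $1-o(1)$, three things hold up to depth $k_1$. First, every $E_i$ lies in $[L^{-2},\sqrt L]$. Second, no step selects an arm shorter than $e^{-\sqrt L}$ times the opposite arm. Both follow from a union bound. Third, $|\xi_{k,j}-\xi_{m,j}-(u_k-u_m)|\le m$ for all $k,j$, by Kolmogorov's inequality.

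Under the first two conditions, the absolute log-ratio of two opposite arms changes by at most $\sqrt L$ per step, and cannot increase when it exceeds $\sqrt L$. It starts below $2m+1$, so it stays below $2m+1$. Under the third, the logarithm of the product of the arms in each coordinate stays within $3m+2$ of $-u_k$. Thus the path is regular up to depth $k_1$ with $\mathbb Q_z$-probability $1-o(1)$.

**Step 3: comparison with the tree.** Along a regular path, for $m\le i\le k_1$,
$$|D_i|=e^{-du_i/\gamma_p+O(m)}\ge n^{-1+\theta-o(1)}.\tag{5}$$
By regularity, both pieces produced by a cut have relative length at least $e^{-O(m)}=n^{-o(1)}$. By (2) and (5), $B_{i,j}$ covers $D_{i,j}$ except for end pieces of relative length at most $n^{-\theta+o(1)}$. So every cut of a regular path lies in $B_{i,j}$. There its true density is between 1 and $1+3L^{-3}$ times its density under $\mathbb Q_1$.

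There are $O(L)$ steps. On regular paths, from any depth $k\ge m$ onwards, the true law therefore has density $1+o(1)$ with respect to $\mathbb Q_1$. Put $V(x)=Y_{k_1}\mathbf 1_{\Omega_{k_1}(x)}$, and let $\mathcal F_k$ be generated by the cells of the tree down to depth $k$. We obtain
$$\mathbb E_nV(x)\to1,\qquad\mathbb E_n[V(x)\mid\mathcal F_k]\le(1+o(1))\,Y_k\mathbf 1_{\Omega_k(x)}\quad(k_0\le k\le k_1).\tag{6}$$
On $\Omega_k(x)$ we have $\sum_{k_0<i\le k}E_i=d(u_k-u_{k_0})+O(m)$, while $k-k_0=zd(u_k-u_{k_0})$. As $z\log z-z+1=I(2z)/2$, it follows that
$$Y_k\mathbf 1_{\Omega_k(x)}\le n^{o(1)}\rho_k^{-dI(2z)}.\tag{7}$$

On $\Omega_{k_1}(x)$, (5) also gives $|B_{k_1}|\le|D_{k_1}|\le n^{-1+2\theta}$. Given $\epsilon$, Lemma 10 shows that for $\theta$ small enough, w.h.p.,
$$|h(x)/L-z\gamma_p|<\epsilon\quad\text{for every }x\in F\text{ with }V(x)>0.\tag{8}$$
For $z=1$, $V(x)$ is an indicator. Then (6), (8) and (1) prove (i).

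**Step 4: the second moment.** Let $\nu$ be the uniform distribution on $F$ if $p<d$, and on $F\cap\mathcal D_n$ if $p=d$. For $k_0\le k\le k_1$, a ball of radius $\rho_k$ has $\nu$-measure at most $n^{o(1)}\rho_k^p$. To see this when $p=d$, note that $\rho_k^d\ge1/n$, divide the ball into small boxes and use Lemma 8(b). The set $F$ holds $n^{1-o(1)}$ observations by Lemma 8(c).

If $\|x-y\|>\rho_k$, then on $\Omega_k(x)\cap\Omega_k(y)$ the two points lie in different nodes at depth $k$. The subtrees of these nodes are independent given $\mathcal F_k$. For $k=k_0$, where $Y_k=1$, (6) gives $\mathbb E_n[V(x)V(y)]\le1+o(1)$. For $k_0<k\le k_1$, (6) and (7) give
$$\mathbb E_n[V(x)V(y)]\le n^{o(1)}\rho_k^{-dI(2z)}.$$
By (7), the last bound holds with $k=k_1$ for all pairs $x,y$.

Let $V_\ell$ be the variable $V$ for the tree $\mathcal T_\ell$, and put $Z=\int\prod_\ell V_\ell(x)\,\nu(dx)$. Then $\mathbb E_nZ\to1$. Classifying pairs by their distance, and using $\rho_{k-1}=O(\rho_k)$, we get
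$$\mathbb E_nZ^2\le1+o(1)+n^{o(1)}\sum_{k=k_0}^{k_1}\rho_k^{\,p-dNI(2z)}.$$
The exponent is positive and $\rho_k\le n^{-\theta\gamma_p/(2d)+o(1)}$. Hence $\mathbb E_nZ^2\le1+o(1)$, and $Z\ge1/2$ w.h.p.

By (7), the set where all the $V_\ell$ are positive then has $\nu$-measure at least $n^{-o(1)}\rho_{k_1}^{dNI(2z)}$. In particular it is nonempty. When $p=d$, it holds at least $n^{1-NI(2z)-o(1)}$ observations. Together with (8), this proves (ii). ∎

### 6.3 Proofs of Theorem 3, Theorem 4 and Corollary 6

By (1), we need only consider vectors of heights $(k_1,\dots,k_N)$ with entries at most $6L$. There are $n^{o(1)}$ of them. If the entries have mean $cL$, convexity gives $\sum_\ell I(k_\ell/L)\ge NI(c)$.

*Theorem 3.* By Proposition 1 and independence, an observation in $K$ has a given vector of heights with probability at most $n^{-NI(c)+o(1)}$. Markov's inequality gives $Z_n(U)\le n^{\beta+\epsilon}$ w.h.p., for each $\epsilon>0$. If $\beta>0$, apply Proposition 2(ii) with $p=d$ to a cube inside $K$. Taking $2z$ in the interior of $U$, with $I(2z)$ close to $\inf_UI$, gives the matching lower bound. ∎

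*Theorem 4.* Let $\mathcal G_j$ consist of the $j$-th coordinates of the observations and a regular subdivision of $[-R_n,R_n]$ with mesh of order $1/L$. The grid $\mathcal G=\prod_j\mathcal G_j$ has $n^{d+o(1)}$ points and meets every cell. The corners $\Gamma(x)$ of Lemma 11, for $x\in K$, lie in a fixed compact subset of $\mathcal O$.

Apply that lemma to the leaves of depth $k_\ell$ in $\mathcal T_\ell$. The probability that some $x\in K$ has heights $(k_1,\dots,k_N)$ is at most $n^{d-NI(c)+o(1)}$. This proves the first assertion.

For $N\le N'<\infty$, the function $\bar h_{N'}$ is the mean of the average heights of its subforests of size $N$. Also $\bar h_\infty=\mathbb E_n\bar h_N$. If $N_n\to\infty$, Jensen's inequality and (1) therefore give, for each $N\ge d$,
$$\limsup_n\mathbb E_n\sup_K|\bar h_{N_n}-2|\le c_+(N/d)-c_-(N/d).$$
The right side tends to 0 as $N\to\infty$. If $N_n\not\to\infty$, apply Theorem 3 along a subsequence on which $N_n$ is a finite constant. ∎

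*Corollary 6.* For each $\epsilon>0$, Proposition 1(iii) gives $\bar h_N(x)\le\gamma+\epsilon$ w.h.p. The condition $NI(\gamma)>1$ means $c_-(N)>\gamma$, so Theorem 3 gives the first assertion.

For a cube density, all cuts lie in $(0,1)$. Every point thus has the same path as its projection on $W$. By Proposition 2(i), $\bar h_N(x)\to\gamma$ in probability at the stated point. Apply Theorem 3 with $U=[0,\gamma\pm\epsilon]$ and let $\epsilon\to0$. ∎

### 6.4 Proof of Theorem 5: dimension one, and failure

For $0<\delta\le1$, let $\mathcal E$ be the set of points of $[-R_n,R_n]^d$ at distance at least $\delta$ from $\mathcal D_n$. Any point at distance at least $\delta$ from $\mathcal S$ has the same path as its projection on $[-R_n,R_n]^d$, and this projection lies in $\mathcal E$.

**Statement (i).** Use the grid of Section 6.3. For $x\in\mathcal E$, the corners $\Gamma(x)$ are at distance at least $\delta/2$ from $\mathcal D_n$. As $d=1$, they belong to the regular subdivision, so $\Gamma(x)$ takes only $n^{o(1)}$ values. Lemma 11 and Proposition 1(iii) give $\sup_{\mathcal E}h\le(1+\epsilon)L$ w.h.p., for each tree and each $\epsilon>0$.

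Now $\frac14<I(1)=1-\log2<\frac13$, so $c_-(3)<1<c_-(4)$. Theorem 4 gives detection for $N\ge4$, and Corollary 6 gives failure for $N\le3$.

**Failure in statement (ii).** Put $t=1/(2d)\le1/4$, $z_-=e^{-t}$ and $z_+=1+t\sqrt{1-2t}$. Then
$$I(2z_-)=2\int_0^tse^{-s}ds<t^2,\qquad I(2z_+)<(z_+-1)^2=t^2\,\frac{d-1}d.$$
Since $N\le t^{-2}$, Proposition 2(ii) applies to $(p,z)=(d,z_-)$ and to $(p,z)=(d-1,z_+)$. W.h.p. it provides an observation in $[\frac13,\frac23]^d$ with $\bar h_N$ close to $2z_-$, and a point of the facet $\{x_d=0\}$ with $\bar h_N$ close to $\gamma z_+$. Moving the latter to $x_d=-1$ does not change its heights.

It remains to check that $\gamma z_+>2z_-$, that is, $z_+e^t>1+2t$. By concavity, $\sqrt{1-2t}\ge1-\frac65t$ on $[0,\frac14]$. Hence
$$z_+e^t\ge\big(1+t-\tfrac65t^2\big)\big(1+t+\tfrac12t^2\big)=1+2t+\tfrac{t^2}{10}(3-7t-6t^2)>1+2t.\qquad∎$$

### 6.5 Proof of Theorem 5: detection for $d\ge2$

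We treat three settings together. In each, we have a set $K$, and for $x\in K$ we select a node $v(x)$ on its path. We denote the depth of this node by $cL$ and define an *excess* $\Delta$.

- **Interior.** Here $f$ is bounded away from 0 on $W$ and $K=[\frac13,\frac23]^d$. The node has depth $\sigma(x)$, and $\Delta=2-c$.
- **Boundary.** Here $f$ is a cube density and $K=\partial W$. The node has depth $\sigma(x)$, and $\Delta=c-\gamma$.
- **Exterior.** Here $f$ is any admissible density and $K=\mathcal E$. The node is the last one whose bounding box has volume at least $1/n$, and $\Delta=c-\gamma$.

We next record how thin the node is. Write $D_j$ and $B_j$ for the sides $D_{k,j}$ and $B_{k,j}$ at this node. For $[\alpha,\beta]\subset[0,1]$, let $\omega([\alpha,\beta])=\arcsin\sqrt\beta-\arcsin\sqrt\alpha$.

In the first two settings, let $s_jL$ be the least integer $i\ge0$ with $\omega(D_j)>e^{-i}$, capped at $\lceil L\rceil$, and put
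$$G=\sum_j\big(\sqrt{2s_j}-\sqrt{c/d}\big)_+^2.$$
In the exterior setting, let $s_jL$ be the least integer $i\ge0$ with $|B_j|>e^{-i}$, and put
$$G=\tfrac12\max_j\Big(s_j-\frac2{d+1}\Big)_+^2.$$
There $|B_j|\ge n^{-1}(2R_n)^{1-d}$, so $s_j\le2$ in all settings. By (1), we may assume $c\le6$. The *type* $(c,s_1,\dots,s_d)$ thus takes $n^{o(1)}$ values. Its *cost* is
$$\Lambda=\max\Big\{G,\ \frac{\lambda\Delta^2}{2(c\vee2)}\Big\}.$$
A tree is *active* at $x$ if $\Delta>0$. A subscript $\ell$ refers to the tree $\mathcal T_\ell$.

**Lemma 7.** *In each setting, w.h.p., for every $x\in K$ and every nonempty set $\mathcal A$ of trees active at $x$,*
$$\sum_{\ell\in\mathcal A}\Lambda_\ell\le\sum_{j=1}^d\max_{\ell\in\mathcal A}s_{\ell,j}+\frac1d.$$

*Proof.* Fix a type with $\Delta>0$. Let $\mathcal C$ be the union of the cells of the nodes $v(x)$, $x\in K$, of this type. We claim that
$$\mathbb P_n(y\in\mathcal C)\le n^{-\Lambda+o(1)},$$
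uniformly over types and over $y\in K'$. In the three settings, $K'$ is respectively $[\frac14,\frac34]^d$, $\partial W$, and $\{y:\mathrm{dist}(y,\mathcal D_n)\ge\delta/2\}$. Note that $y\in\mathcal C$ implies $h(y)\ge cL$, and in the first two settings $\sigma(y)=cL$.

*The term involving $\Delta$.* In the interior setting, use (4) and the inequality $I(c)\ge(2-c)^2/4$ for $c\le2$. In the other two, use Proposition 1(iii). It applies to $y\in\partial W$ because $y$ has the same path as a point at distance 1 from $W$.

*The term $G$ in the first two settings.* If $D_{k,j}=[\alpha,\beta]$ and $0<y_j<1$, the Cauchy–Schwarz inequality gives
$$e^{-\xi_{k,j}}=1-\frac{\alpha\beta}{y_j}-\frac{(1-\alpha)(1-\beta)}{1-y_j}\le1-\Big(\sqrt{\alpha\beta}+\sqrt{(1-\alpha)(1-\beta)}\Big)^2=\sin^2\omega(D_{k,j}).$$
For $y_j\in\{0,1\}$, the two extreme members are equal. Thus $y\in\mathcal C$ implies $\xi_{cL,j}\ge2s_jL-2$ for every $j$. By (3) and $\log(1+t)\le t$,
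$$\mathbb P_n(y\in\mathcal C)\le2e^{2d}\exp\Big(-L\sum_j\Big[2b_js_j-\frac cd\,\frac{b_j}{1-b_j}\Big]\Big).$$
The supremum of the sum over $b_j\in[0,1)$ is $G$.

*The term $G$ in the exterior setting.* Suppose $s_j>2/(d+1)$. If $y\in\mathcal C$, then $\prod_{i\ne j}|B_{k,i}|\ge n^{s_j-1}/e$ at $k=cL$, and hence also at $k=\lceil\gamma L\rceil$. Apply (9) to the coordinates other than $j$, and let $\eta\to0$. The probability of the latter event is at most $n^{-q+o(1)}$, where
$$q=\frac{2(d-1)}{d+1}\,\frac a{1+a}-2a(1-s_j)\ge2a\Big(s_j-\frac2{d+1}\Big)-2a^2.$$
Optimizing over $a$ and $j$ gives $G$. The bound is uniform because the event is monotone in $s_j$. The claim is proved.

Now fix $\mathcal A$ and a type for each of its trees, and put $\bar s_j=\max_{\mathcal A}s_{\ell,j}$. In the exterior setting, let $\mathcal G_j$ subdivide $[-R_n,R_n]$ regularly, with mesh of order $n^{-\bar s_j}/L$. In the other two, let $\mathcal G_j$ subdivide $[0,1]$ into intervals of equal $\omega$-length of that order. In these two settings, if $\bar s_jL=\lceil L\rceil$, we also add those $j$-th coordinates of observations that lie in $[0,1]$.

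The $j$-th side of each cell of $\mathcal C_\ell$ meets $\mathcal G_j$. If the cap is not reached, this is because the side is longer than the mesh. If it is reached, the side meets $[0,1]$ and contains a coordinate of an observation, so it contains 0, 1 or an added point.

The grid $\prod_j\mathcal G_j$ has at most $n^{\sum_j\bar s_j+o(1)}$ points, and $\Gamma(x)\subset K'$ for $x\in K$. By Lemma 11, the probability that some $x\in K$ has the prescribed types is at most
$$n^{\sum_j\bar s_j-\sum_{\mathcal A}\Lambda_\ell+o(1)}.$$
Sum this bound over the $n^{o(1)}$ choices of $\mathcal A$ and of types that violate the inequality. ∎

We now work on the event of Lemma 7 and fix $x\in K$. The implied constants below are absolute. Only active trees matter for an upper bound on $\sum_\ell\Delta_\ell$. Since $c\le6$ and $\lambda\ge3/4$, each of them satisfies $\Delta\le4\sqrt\Lambda$.

**Interior and boundary.** Put $g_j=(\sqrt{2s_j}-\sqrt{c/d})_+$. Then
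$$s_j\le\tfrac12\big(\sqrt{c/d}+g_j\big)^2\le\frac{3c}{2d}+\frac34g_j^2.$$
Lemma 7, applied to all active trees, gives $\sum\Lambda_\ell\le9+\frac34\sum\Lambda_\ell+1$. So $\sum\Lambda_\ell\le40$.

An active tree with $\Lambda>d^{-3/2}$ has $\Delta\le4d^{3/4}\Lambda$. These trees contribute at most $160d^{3/4}$ to $\sum_\ell\Delta_\ell$.

The other active trees satisfy $c\le2+4d^{-3/4}$ and $\sqrt{2ds_j}\le\sqrt c+d^{-1/4}$. Hence $ds_j\le1+O(d^{-1/4})$. Lemma 7, applied to these trees alone, bounds their total cost by $1+O(d^{-1/4})$. Since $\lambda=1-O(1/d)$, each of them has $\Delta\le(2+O(d^{-3/4}))\sqrt\Lambda$. By the Cauchy–Schwarz inequality, for $N\ge4d^2$,
$$\frac1N\sum_{\ell=1}^N\Delta_\ell\le\frac{2+O(d^{-1/4})}{\sqrt N}+\frac{160d^{3/4}}N=\frac{2+O(d^{-1/4})}{\sqrt N}.$$
This is less than $1/(d+1)$ when $N\ge4d^2+Cd^{7/4}$ and $C$ is large.

**Exterior.** Here $s_j\le2/d+\sqrt{2\Lambda}$. Let $\mathcal A_u$ be the set of active trees with $u<\sqrt{\Lambda}\le2u$. Lemma 7 gives $u^2\,\#\mathcal A_u\le3+3du$, so
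$$\sum_{\ell\in\mathcal A_u}\Delta_\ell\le8u\,\#\mathcal A_u\le\frac{24}u+24d.$$
Take $u=2^iu_0$ for $i\ge0$, where $u_0=1/(8(d+1))$. As $\Lambda\le3$, only $O(\log d)$ of these sets are nonempty. Trees with $\sqrt\Lambda\le u_0$ have $\Delta\le4u_0$. Therefore
$$\frac1N\sum_{\ell=1}^N\Delta_\ell\le\frac1{2(d+1)}+O\Big(\frac{d\log d}N\Big).$$
This is less than $1/(d+1)$ when $N\ge Cd^2\log d$ and $C$ is large.

**Conclusion.** We have $\tau_d=2-\frac1{d+1}=\gamma+\frac1{d+1}$. In the interior setting $h\ge\sigma$, so $\inf_K\bar h_N>\tau_d$ w.h.p. A finite covering by cubes extends this to every compact subset of $\mathcal O$.

In the boundary setting, the selected node has a bounding box of volume less than $L^5/n$. In the exterior setting, the same is true of its child on the path. For any $\epsilon>0$, Lemma 10 gives $h(x)\le(c+\epsilon)L$ for all $x\in K$, w.h.p. Hence $\sup_K\bar h_N<\tau_d$ w.h.p. Projecting on $\partial W$ proves (ii), and projecting into $\mathcal E$ proves (iii). ∎

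## A Auxiliary results

### A.1 The sample

**Lemma 8.** *Almost surely, the following holds for $(X_i)$ and for all its translates and dilates.*

*(a) No two observations share a coordinate, and $R_n=3+\max_{i\le n}\|X_i\|$ satisfies $\log R_n=o(L)$.*

*(b) For every $\epsilon>0$ there is an integer $M$ such that, for large $n$, no box of volume at most $n^{-1-\epsilon}$ holds more than $M$ observations.*

*(c) If $f$ is bounded away from 0 on a cube, then for large $n$ every box in that cube of volume at least $L^2/n$ has an observation in its interior.*

*Proof.* We use the Borel–Cantelli lemma three times.

For (a), ties have probability 0, and $\sum_n\mathbb P(\|X_n\|>n^\epsilon)<\infty$ for each $\epsilon>0$.

For (b), among any $M\ge2d$ points, some $2d$ determine the bounding box, and the others lie in it. So the probability that $M$ observations lie in a box of volume at most $n^{-1-\epsilon}$ is at most $n^M(\|f\|_\infty n^{-1-\epsilon})^{M-2d}$. This is summable for large $M$.

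For (c), consider the boxes with vertices in $n^{-1}\mathbb Z^d\cap[-n,n]^d$ and probability at least $L^{3/2}/n$. There are polynomially many, and each is empty with probability at most $e^{-L^{3/2}}$. Hence none is empty for large $n$. A box as in (c) has sides at least of order $L^2/n$, so its interior contains one of these boxes. The same is true if $L^2/n$ is multiplied by a positive constant, which takes care of dilations. ∎

### A.2 Contraction of the bounding boxes

**Lemma 9.** *Grow an isolation tree from a finite subset of $[-R,R]^d$ with distinct coordinates, where $R\ge1$. Let $x\in\mathbb R^d$, and set $|B_{k,j}|=0$ for $k>h(x)$. For $a,\eta>0$ and nonempty $\mathcal J\subset\{1,\dots,d\}$,*
$$\mathbb E\prod_{j\in\mathcal J}|B_{k,j}|^{2a}\le C\Big[(1+\eta)\Big(1-\frac{\#\mathcal J}d\,\frac a{1+a}\Big)\Big]^k\prod_{j\in\mathcal J}|B_{0,j}|^{2a}.\tag{9}$$
*If $x$ is at distance at least $\delta$ from all the data, then*
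$$\mathbb E|B_k|^{2a}\le CR^C[(1+\eta)\mu(a)]^k,\qquad\mu(a)=\frac{d-1}{d(1+a)}+\frac1{d(1+2a)}.\tag{10}$$
*Here $C$ depends only on $a,\eta,d$ and, in (10), on $\delta$.*

*Proof.* Cut an interval $A=[\alpha,\beta]$ at a uniform point, and let $A'$ be the piece on the side of $x_j$. Suppose that $\phi_1,\dots,\phi_d$ are nonnegative functions of an interval, nondecreasing for inclusion, with $\mathbb E\phi_j(A')\le r_j\phi_j(A)$. Bounding boxes are nested, and $B_{k+1,j}\subset B_{k,j}'$ in the coordinate that is cut. Hence
$$\mathbb E\Big[\mathbf 1\{k\le h(x)\}\prod_j\phi_j(B_{k,j})\Big]\le\Big(\frac1d\sum_jr_j\Big)^k\prod_j\phi_j(B_{0,j}).\tag{11}$$

Let $t\in[0,1]$ be the relative position of the point of $A$ nearest to $x_j$. Put $\pi(A)=(x_j-\alpha)_+(\beta-x_j)_+=t(1-t)|A|^2$. For $q>0$, integration gives
$$\mathbb E\,\pi(A')^a=\frac{\pi(A)^a}{1+a},\qquad\mathbb E|A'|^q=\frac{2-t^{q+1}-(1-t)^{q+1}}{q+1}|A|^q.\tag{12}$$
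For $q=2a$, the last fraction is less than $1/(1+a)$ near $t=0$ and $t=1$. So there is a constant $C_a$ with
$$\mathbb E|A'|^{2a}\le\frac{|A|^{2a}}{1+a}+C_a\pi(A)^a.$$
For small $\zeta>0$, the function $\phi_j(A)=\pi(A)^a+\zeta|A|^{2a}$ therefore admits $r_j=(1+\eta)/(1+a)$. It lies between $\zeta|A|^{2a}$ and $(1+\zeta)|A|^{2a}$. Using it for $j\in\mathcal J$, and $\phi_j=1$ otherwise, proves (9).

For (10), set $\chi_i(A)=0$ if $A\subset(x_i-\delta,x_i+\delta)$. Otherwise set
$$\chi_i(A)=|A|^{2a}\quad\text{if }x_i\notin A,\qquad\chi_i(A)=|A|^{2a}(|A|/\delta)^{1+2a}\quad\text{if }x_i\in A.$$
In the last case $|A|\ge\delta$, so $\chi_i$ is nondecreasing for inclusion. By (12), with $q=2a$ and $q=1+4a$ respectively, $\mathbb E\chi_i(A')\le\chi_i(A)/(1+2a)$.

The observation in the leaf of $x$ differs from $x$ by at least $\delta$ in some coordinate $i$. For that $i$, we have $\chi_i(B_{k,i})\ge|B_{k,i}|^{2a}$ for all $k\le h(x)$. Apply (11) with $\chi_i$ in coordinate $i$ and $\phi_j$ in the others, and sum over $i$. ∎

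**Lemma 10.** *For every $\epsilon>0$ there is $\theta>0$ such that, w.h.p., every node whose bounding box has volume at most $n^{-1+\theta}$ is the root of a subtree of height at most $\epsilon L$.*

*Proof.* Choose $a$ with $\epsilon\log\frac{1+a}2=3$, and put $\theta=1/(4a)$. Take $M$ from Lemma 8(b) for the exponent $\theta$.

Condition on the path of $X_i$ down to its first such node. If the path continues for more than $\epsilon L$ steps, its bounding box has volume more than $n^{-1-\theta}$ after $\lfloor\epsilon L\rfloor-M$ steps. By (9) with $\eta=1$, applied to the subtree, this has probability $O(n^{4a\theta-3})=O(n^{-2})$. Sum over $i\le n$. ∎

### A.3 A union bound over a grid

**Lemma 11.** *Let $\mathcal G=\prod_j\mathcal G_j$ be a finite grid and $K$ a subset of its convex hull, neither depending on the trees. Define the corners of $x\in K$ by*
$$\Gamma(x)=\prod_j\big\{\max(\mathcal G_j\cap(-\infty,x_j]),\ \min(\mathcal G_j\cap[x_j,\infty))\big\},$$
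*and let $g\le2^d\#\mathcal G$ be the number of distinct sets $\Gamma(x)$. For $\ell\le r$, let $\mathcal C_\ell$ be a union of cells of $\mathcal T_\ell$, determined by that tree, each of which meets $\mathcal G$. If $\mathbb P_n(y\in\mathcal C_\ell)\le p_\ell$ for all $y\in\bigcup_{x\in K}\Gamma(x)$, then*
$$\mathbb P_n(K\cap\mathcal C_1\cap\dots\cap\mathcal C_r\ne\emptyset)\le g\,2^{dr}p_1\cdots p_r.$$

*Proof.* A box that contains $x$ and a point of $\mathcal G$ contains a point of $\Gamma(x)$, as one sees coordinate by coordinate. So if $x$ lies in every $\mathcal C_\ell$, then $\Gamma(x)$ meets every $\mathcal C_\ell$. For each of the $g$ possible sets $\Gamma(x)$, these $r$ events are independent and have probabilities at most $2^dp_\ell$. ∎
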